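\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\So}{\mathring{S}}

\begin{document}
\title{Global Convergence of Grassmannian Online Tensor Completion with Missing Entries under the t-SVD}
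\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
TOUCAN is a Grassmannian stochastic gradient method that learns a low-tubal-rank model from a stream of incomplete $d_1\times d_3$ slices. Its existing guarantee covers one step very close to the solution, assumes that the residuals are incoherent, and requires whole tubes to be sampled. We prove that with a two-valued step size it converges linearly from a random start when individual entries are missing, with no assumption on the iterates or residuals. For tubal rank $r$ and coherence $\mu$, it needs $\tilde O(\mu rd_3)$ entries per slice and $\tilde O(rd_1d_3)$ entries in total. The total matches the dimension of the model up to logarithms, and only the average coherence of the Fourier faces enters. We also improve the sample size, radius and rate of the earlier local theorem, and show that its greedy step fails to contract in mean under entry sampling when $r\le2$.
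\end{abstract}

\section{Introduction}
Sensor arrays and imaging devices often produce one two-dimensional slice at a time, with many entries missing and little room to store the past. The tensor singular value decomposition (t-SVD) \cite{km} models such slices as elements of a low-dimensional free submodule. After a Fourier transform along the third mode, this is a list of $d_3$ subspaces of dimension $r$ in $\mathbb{C}^{d_1}$. Gilman, Tarzanagh and Balzano \cite{gtb} introduced TOUCAN, which estimates these subspaces by one geodesic step per slice.

Their convergence theorem concerns \emph{tube sampling}, where each third-mode fiber is either fully observed or fully missing. The problem then splits into $d_3$ matrix problems, and the local analysis of the matrix algorithm GROUSE \cite{bw} applies to each. With a fraction $p$ of the tubes observed, the theorem gives an expected decrease in one step. It requires the squared error to be below $3\cdot10^{-6}p^3/r^2$ already, and it assumes an incoherence property of the residuals.

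The main algorithm of \cite{gtb} is designed for \emph{entry sampling}, and to our knowledge no convergence theorem is available in that setting. The mask now mixes all frequencies, so the problem does not split. Treating a slice as a vector in a subspace of dimension $rd_3$ does not help either, since it multiplies the number of unknowns by $d_3$.

We prove global linear convergence for this coupled problem, with nearly optimal sample sizes. The proof has three parts. An energy inequality for each row keeps the iterates incoherent. Over short windows, both the iteration and its derivative follow a power method. Finally, a small-ball estimate for nonlinear perturbations of a Gaussian matrix shows that the random start escapes the saddle points at every frequency, although the frequencies perturb one another throughout.

\subsection{Organization of this paper}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and states the inequalities that we quote.
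\item Section~\ref{sec:related} reviews earlier work and credits the ideas that we borrow.
\item Section~\ref{sec:method} gives the algorithm, the global result (Theorem~\ref{thm:global}), the local result (Theorem~\ref{thm:local}) and the obstruction for the greedy step.
\item Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Throughout, $1\le r<d_1$ and $N=d_1d_3$. We write $A'$ for the conjugate transpose, $A^\dagger$ for the pseudo-inverse, $\|A\|$ for the operator norm, and $\|A\|_F$, $\langle A,B\rangle$ for the Frobenius norm and inner product. For an event $\cA$, put $\E_{\cA}X=\E[X\one_{\cA}]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{t-SVD tensors}
We identify a lateral slice with its unfolding $z\in\R^N$, and a tensor with its block-circulant matrix $A$. The t-product is then matrix multiplication \cite{km}. Let $\bar z_k=\Pi_kz$, $k=1,\dots,d_3$, be the blocks of the unitary DFT of $z$ along the third mode. This transform makes $A$ block diagonal, with \emph{faces} $\bar A_k$. Thus
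\[
\overline{(Az)}_k=\bar A_k\bar z_k,\qquad \|A\|=\max_k\|\bar A_k\|,\qquad \|A\|_F^2=\sum_k\|\bar A_k\|_F^2 .
\]
Face $1$ is real, as is face $d_3/2+1$ for even $d_3$. The other faces form conjugate pairs.

An orthonormal $d_1\times r\times d_3$ tensor is a block-circulant $U\in\R^{N\times rd_3}$ with $U'U=I$. We represent the t-Grassmannian $\cG$ by the projectors $P=UU'$. It has dimension $d_3r(d_1-r)$ and lies in the Euclidean space $\cH$ of real symmetric block-circulant $N\times N$ matrices. The orthogonal projection of $\cH$ onto the tangent space at $P$ is $\cT_PZ=PZ(I-P)+(I-P)ZP$. Norms of linear maps on $\cH$ are induced by $\|\cdot\|_F$.

\subsection{Concentration inequalities}
We use the following standard facts, where $L>0$.

\emph{(F1) Matrix Freedman} \cite{tropp1}. Let $M_t$ be a martingale of matrices with at most $D$ rows and columns, with $M_0=0$. Suppose its increments satisfy $\|X_t\|\le B$, $\|\sum_t\E_{t-1}X_tX_t'\|\le v$ and $\|\sum_t\E_{t-1}X_t'X_t\|\le v$. Then $\max_t\|M_t\|\le C(\sqrt{vL}+BL)$ with probability at least $1-2De^{-L}$.

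\emph{(F2) Matrix Chernoff} \cite{tropp2}. If $0\preceq X_i\preceq BI_D$ are independent and $\sum_i\E X_i=pI_D$, then $\Prob(\lambda_{\min}(\sum_iX_i)\le0.6p)\le De^{-0.08p/B}$.

\emph{(F3) Gaussian bounds} \cite{lm,versh}. For a standard Gaussian vector $s$, $\|As\|^2\le2\|A\|_F^2+3\|A\|^2L$ with probability at least $1-e^{-L}$. If $r\le cd_1$, a standard real or complex Gaussian $d_1\times r$ matrix has all singular values in $[\sqrt{d_1}/2,2\sqrt{d_1}]$ with probability at least $1-2e^{-cd_1}$.

\section{Related Work}\label{sec:related}
\subsection{Subspace tracking with missing data}
GROUSE \cite{bnr} is the case $d_3=1$ of TOUCAN. Balzano and Wright \cite{bw} proved its local convergence, assuming incoherent residuals. Zhang and Balzano proved global convergence with complete data \cite{zb1}. With missing data they proved an expected improvement in a larger local region, still in terms of the residual's coherence \cite{zb2}. High-dimensional limits are derived in \cite{wel}, and a block method with a local linear rate in \cite{snipe}. The survey \cite{bcl} poses finite-sample global guarantees with missing data as an open problem. We use the correspondence between geodesic and Oja steps from \cite{bal}. Our row inequality adapts the energy relation for the LMS filter \cite{hsk}.

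\subsection{Random initialization}
The global analyses of Oja-type methods in \cite{dor,al,hnw} rely on the iterate being a product of random matrices that are independent of the start. The least-squares weights in TOUCAN destroy this structure. The noisy power method \cite{hp} allows dependent errors, but their component along the signal must be smaller than the initial overlap, which is at most of order $d_1^{-1/2}$. Our bound on the errors is only inverse logarithmic. For phase retrieval, a similar difficulty was overcome by leave-one-out sequences \cite{ccfm}. We instead combine the graph transform of stable manifold theory with the idea that the set of trapped starting points is thin \cite{jin}. Lemma~\ref{lem:ball} extends that idea to all $r$ directions of a face at once.

\subsection{t-SVD}
Batch completion has guarantees for the tensor nuclear norm \cite{za}, alternating minimization \cite{laaw} and cross-concentrated sampling \cite{sych}, and there is a recent theory of inference under noise \cite{slc}. These methods keep all observations in memory. The closest streaming result is that of \cite{gtb}, compared with ours in Remark~\ref{rem:compare}.

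\section{Proposed Method}\label{sec:method}
\subsection{Model}
Let $V$ be the planted orthonormal tensor and $\Sigma=VV'$. At time $t=0,1,\dots$ we see a diagonal $0$--$1$ mask $S_t$ and the vector $S_tx_t$.

\smallskip\noindent\textbf{A1.} \emph{$x_t=Vs_t$, where the $s_t\sim\cN(0,I_{rd_3})$ are independent.}

\smallskip\noindent\textbf{A2.} \emph{Each cell of each slice is observed with probability $p$, independently of everything else. The cells are either the $N$ entries (entry sampling) or the $d_1$ tubes (tube sampling).}
\smallskip

Let $\nu(U)$ be the largest value of $\|U_B\|^2$, where $U_B$ consists of the rows of $U$ in a cell $B$. In terms of the faces,
\begin{equation}\label{eq:nu}
\nu(U)=\max_i\frac1{d_3}\sum_k\|e_i'\bar U_k\|^2\quad\text{(entries)},\qquad
\nu(U)=\max_{i,k}\|e_i'\bar U_k\|^2\quad\text{(tubes)}.
\end{equation}
The coherence of the model is $\mu=d_1\nu(V)/r\ge1$. For tubes it is the quantity $\mu_{\max}$ of \cite{gtb}.

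\subsection{Updating the free submodule}
Given $U$, $S$ and $Sx$, compute the weights, prediction and residual
\begin{equation}\label{eq:ls}
w=(SU)^\dagger Sx,\qquad y=Uw,\qquad \rho=S(x-y).
\end{equation}
The normal equations give $U'\rho=0$, so $\bar U_k'\bar\rho_k=0$ for every $k$. The TOUCAN step is
\begin{equation}\label{eq:step}
\bar U_k^+=\bar U_k+\Big((\cos\theta_k-1)\frac{\bar y_k}{\|\bar y_k\|}+\sin\theta_k\frac{\bar\rho_k}{\|\bar\rho_k\|}\Big)\frac{\bar w_k'}{\|\bar w_k\|},
\qquad \tan\theta_k=\eta_k\|\bar\rho_k\|\|\bar y_k\| .
\end{equation}
A face with $\bar y_k=0$ or $\bar\rho_k=0$ is unchanged. The new face has the same range as $\bar U_k+\eta_k\bar\rho_k\bar w_k'$. Only the direction $\bar y_k$ is rotated, so $\Delta=P^+-P$ has faces
\begin{equation}\label{eq:delta}
\bar\Delta_k=\frac{\eta_k(\bar\rho_k\bar y_k'+\bar y_k\bar\rho_k')+\eta_k^2\big(\|\bar y_k\|^2\bar\rho_k\bar\rho_k'-\|\bar\rho_k\|^2\bar y_k\bar y_k'\big)}{1+\eta_k^2\|\bar\rho_k\|^2\|\bar y_k\|^2}.
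\end{equation}
In particular, $P^+$ depends on $U$ only through $P$.

\subsection{Algorithm}
The \emph{greedy rule} of \cite{gtb,zb1} rotates by the angle $\arctan(\|\bar\rho_k\|/\|\bar w_k\|)$, that is, $\eta_k=\|\bar y_k\|^{-2}$. Under tube sampling, the \emph{tested greedy rule} does so only if the observed rows of $\bar U_k$ have $r$-th singular value at least $\sqrt{p/2}$, and otherwise sets $\eta_k=0$. This is the lower half of the eigenvalue test in \cite{bw}.

Our \emph{constant rule} with step $\eta$ sets $\eta_k=\eta$ for all $k$ if $p\|w\|^2\le2\|Sx\|^2$, and skips the slice otherwise. Since $\|SUw\|\le\|Sx\|$, a slice is never skipped when $U'SU\succeq(p/2)I$. The memory and the cost per slice are those of \cite{gtb}. We assume that \eqref{eq:ls} is solved exactly.

\begin{algorithm}[ht]
\caption{TOUCAN with a random start and constant steps}\label{alg}
\begin{algorithmic}[1]
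\REQUIRE Tubal rank $r$, sampling rate $p$, steps $\eta_0,\eta_1$, switching time $T_0$.
\STATE Draw a $d_1\times r\times d_3$ tensor $G$ with independent $\cN(0,1/d_3)$ entries. Orthonormalize its faces to get $U_0$.
\FOR{$t=0,1,2,\dots$}
\STATE Compute \eqref{eq:ls} from $U_t$, $S_t$ and $S_tx_t$.
\STATE Get $U_{t+1}$ from \eqref{eq:step} by the constant rule, with step $\eta_0$ if $t<T_0$ and $\eta_1$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The faces of $G$ are standard real or complex Gaussian matrices, independent apart from conjugate pairs.

\subsection{Convergence}
We use the error $\epsilon_t$ of \cite{gtb} and the sine $\sigma_t$ of the largest principal angle:
\[
\epsilon_t=rd_3-\|V'U_t\|_F^2=\|(I-P_t)V\|_F^2,\qquad \sigma_t=\|(I-P_t)V\|=\|P_t-\Sigma\|\le\sqrt{\epsilon_t}.
\]

\begin{theorem}[Global convergence]\label{thm:global}
There is an absolute constant $C_0$ with the following property. For $\zeta\in(0,1/2)$ put
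\[
L=\lceil C_0\log(2r)\log(N/\zeta)\rceil,\qquad \eta_0=\frac1{C_0rL^4},\qquad T_0=L\Big\lceil\frac1{\eta_0p}\Big\rceil,
\]
and let $0<\eta_1\le1/(r+2)$. Suppose that A1 and A2 hold, for entries or for tubes, and that
\begin{equation}\label{eq:pglobal}
p\ge C_0\,\mu rL^4/d_1 .
\end{equation}
Then, with probability at least $1-\zeta$, the iterates of Algorithm~\ref{alg} satisfy
\[
\epsilon_t\le\frac p{1000}\,(1-0.7\eta_1p)^{\,t-T_0}\qquad\text{for all }t\ge T_0 .
\]
\end{theorem}

Near the solution, one logarithm is enough and the constants are explicit.

\begin{theorem}[Local convergence]\label{thm:local}
Suppose that A1 and A2 hold and that
\begin{equation}\label{eq:plocal}
p\ge100\,\mu r\log(N)/d_1 .
\end{equation}
Whenever $\sigma_t^2\le p/1000$, we have $\E[\epsilon_{t+1}\mid U_t]\le\kappa\epsilon_t$, where
\begin{itemize}
\item[(a)] $\kappa=1-0.7\eta p$ for the constant rule with $\eta\le1/(r+2)$, under entry or tube sampling;
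\item[(b)] $\kappa=1-0.7p/r$ for the tested greedy rule, under tube sampling.
\end{itemize}
In both cases, from a fixed $U_0$, the bound $\epsilon_t\le(p/1000)\kappa^t$ holds for all $t$ with probability at least $1-1000\epsilon_0/p$.
\end{theorem}

Part (b) cannot be carried over to entry sampling for all ranks. This is why we change the step.

\begin{proposition}\label{prop:greedy}
Assume A1 and entry sampling with $0<p<1$. Let $r\le2$, $d_1>2r$ and $d_3\ge2$. For every $V$, the ratio $\E[\epsilon_{t+1}\mid U_t]/\epsilon_t$ under the greedy rule is unbounded on every neighborhood of $\Sigma$ in $\cG$.
\end{proposition}

\begin{remark}
With $\eta_1=1/(r+2)$, Theorem~\ref{thm:global} reaches error $\varepsilon$ after $O((r/p)(L^5+\log(1/\varepsilon)))$ slices. These contain $O(rd_1d_3(L^5+\log(1/\varepsilon)))$ observed entries on average, while $\dim\cG=d_3r(d_1-r)$. Condition \eqref{eq:pglobal} asks for $C_0\mu rd_3L^4$ entries per slice, while each slice has $rd_3$ unknown weights. The choice $\eta_1=\eta_0$ is also allowed, so a single fixed step converges globally.
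\end{remark}

\begin{remark}
Under entry sampling, every face may be maximally coherent. Let $r$ divide $d_1$ and $d_3=2d_1/r-1$. Let the first $d_1/r$ faces of $V$ be disjoint groups of $r$ coordinate vectors, and fill in the rest by conjugate symmetry. Then $\mu=d_1/r$ for tubes, but $\mu\le2$ for entries. Theorem~\ref{thm:global} therefore covers models to which no face-by-face incoherence argument applies.
\end{remark}

\begin{remark}\label{rem:compare}
For tube sampling, with $q=pd_1$ tubes per slice, the local results compare as follows.
\begin{center}\upshape
\begin{tabular}{|l|c|c|}\hline
 & Gilman et al.\ \cite{gtb} & Theorem~\ref{thm:local}(b)\\\hline
Tubes per slice & $\frac{64}3\mu r\log^2(d_1)\log(20rd_3)$ & $100\mu r\log(d_1d_3)$\\
Region & within $\epsilon_t\le3\cdot10^{-6}p^3/r^2$ & $\sigma_t^2\le10^{-3}p$\\
Contraction factor & at best $1-0.096p/r$ & $1-0.7p/r$\\
Incoherent residuals & assumed & not needed\\\hline
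\end{tabular}
\end{center}
Two conventions differ. We sample tubes independently instead of prescribing their number. We also include the test of \cite{bw} in the rule, as the estimates that \cite{gtb} quotes from there are proved with it.
\end{remark}

\section{Discussion \& Future Work}\label{sec:disc}
We have shown that TOUCAN recovers a free submodule in one pass from a random start, with nearly as few scattered entries as the dimension permits. The powers of $L$ are not optimized. We have not treated noise, a moving submodule or inexact weights. Theorem~\ref{thm:global} also says nothing about the greedy rule from a random start. Proposition~\ref{prop:greedy} rules out its contraction in mean for $r\le2$, but leaves its almost sure convergence under entry sampling open.

\appendices
\section{Proof of Theorem~\ref{thm:local}}
We drop the time index and put
\[
E=(I-P)V,\qquad v=Es,\qquad \epsilon^{(k)}=\|\bar E_k\|_F^2,\qquad \Gamma=U(U'SU)^{-1}U'
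\]
when the inverse exists. Then $\E\|v\|^2=\epsilon$ and $\E\|Sv\|^2=p\epsilon$. Optimality of $w$ gives $\|\rho\|\le\|Sv\|$. Condition \eqref{eq:plocal} implies $N\ge69$ and $p\ge1/N$.

Let $t_k=\tan\theta_k$ and $a_k=\re(\bar y_k'\bar\Sigma_k\bar\rho_k)$. Since $\bar U_k'\bar\rho_k=0$, we have $\|\bar\Sigma_k\bar\rho_k\|\le\sigma\|\bar\rho_k\|$, so $\eta_k|a_k|\le\sigma t_k$. Take the trace of \eqref{eq:delta} against $\bar\Sigma_k$ and use $2t_k^3/(1+t_k^2)\le t_k^2$:
\begin{equation}\label{eq:gain}
\epsilon^{(k)}-\epsilon^{(k)+}\ge\frac{2\eta_ka_k-t_k^2}{1+t_k^2}\ge2\eta_ka_k-(1+\sigma)t_k^2 .
\end{equation}

\begin{lemma}\label{lem:contract}
Assume \eqref{eq:plocal}. Fix $U$ with $\sigma^2\le10^{-3}$, $\nu(U)\le p/50$ and $\Prob(\|SE\|^2>p/1000)\le N^{-7}$. The constant rule with $\eta\le1/(r+2)$ gives $\E\epsilon^+\le(1-0.7\eta p)\epsilon$.
\end{lemma}

\begin{proof}
Let $\cM_0$ be the event that $V'SV\succeq0.6pI$ and $\|SE\|^2\le p/1000$. By (F2), $\Prob(\cM_0^c)\le2N^{-7}$. We have $SU(U'V)=SV-SE$, where $U'V$ is a square contraction. On $\cM_0$ this gives $\sigma_{\min}(SU)\ge(\sqrt{0.6}-\sqrt{0.001})\sqrt p\ge\sqrt{p/2}$, so the step is taken. Also $y-x=\Gamma Sv-v$ is an orthogonal sum, and $\rho=Sv-S\Gamma Sv$. Hence, on $\cM_0$,
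\begin{equation}\label{eq:lsbounds}
\|y-x\|^2\le\tfrac2p\|Sv\|^2+\|v\|^2,\qquad \|\rho\|^2\ge\|Sv\|^2-\tfrac2p\|U'Sv\|^2 .
\end{equation}
Since $U'E=0$ and the cells are independent, $\E\|U'Sv\|^2=p(1-p)\sum_B\|U_B'E_B\|_F^2\le p\nu(U)\epsilon$. Therefore
\begin{equation}\label{eq:rholow}
\E_{\cM_0}\|\rho\|^2\ge(p-2N^{-7}-0.04p)\epsilon\ge0.959p\epsilon .
\end{equation}

We have $\sum_ka_k=y'\Sigma\rho=\|\rho\|^2+(y-x)'\Sigma\rho$ and $\|\Sigma\rho\|=\|(SE)'\rho\|$. By \eqref{eq:lsbounds} and Cauchy--Schwarz,
\begin{equation}\label{eq:cross}
\E_{\cM_0}|(y-x)'\Sigma\rho|\le\sqrt{p/1000}\,\sqrt{3\epsilon}\,\sqrt{p\epsilon}\le0.055p\epsilon .
\end{equation}

Fix a mask in $\cM_0$. Then $y=Ys$ with $Y=PV+\Gamma SE$, and $\|Y\|\le1.045$. Write $\|\bar y_k\|^2=s'A_ks$ and $\|\bar\rho_k\|^2=s'B_ks$ with real $A_k,B_k\succeq0$. Since $\Pi_kY$ has rank at most $r$, we have $\tr A_k\le r\|Y\|^2$ and $\|A_k\|\le\|Y\|^2$. The Gaussian fourth-moment formula gives
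\[
\E_s\|\bar y_k\|^2\|\bar\rho_k\|^2=\tr A_k\tr B_k+2\tr(A_kB_k)\le(r+2)\|Y\|^2\,\E_s\|\bar\rho_k\|^2 .
\]
Thus $(1+\sigma)\E_{\cM_0}\sum_kt_k^2\le1.13\,\eta\,\E_{\cM_0}\|\rho\|^2$. Summing \eqref{eq:gain},
\[
\E_{\cM_0}(\epsilon-\epsilon^+)\ge(0.87\cdot0.959-0.11)\eta p\epsilon\ge0.72\eta p\epsilon .
\]

For any other mask, a step that is taken has $\|y\|^2\le2\|s\|^2/p$ and $\|\rho\|\le\|v\|$. By \eqref{eq:gain}, $\sigma\le\sqrt\epsilon$ and $\eta\le1/3$,
\[
\E_s(\epsilon^+-\epsilon)\le2\eta\sqrt{2N/p}\,\epsilon+4\eta^2(N+2)\epsilon/p\le6\eta N\epsilon/p .
\]
These masks contribute at most $12N^{-4}\eta p\epsilon<0.02\eta p\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\sigma^2\le p/1000$. Then $\|SE\|^2\le p/1000$ for every mask. From $U=V(V'U)+(I-\Sigma)U$ we get $\nu(U)\le(\sqrt{\nu(V)}+\sigma)^2\le p/50$. Lemma~\ref{lem:contract} gives (a).

For (b), the mask acts on each face separately, and \eqref{eq:lsbounds} holds for each face that passes the test. For such a face $\|\bar y_k-\bar x_k\|^2\le0.003\|\bar x_k\|^2$, so $0.8934\le\|\bar y_k\|^2/\|\bar x_k\|^2\le1.1126$. Also $a_k\ge\|\bar\rho_k\|^2-\sigma\|\bar y_k-\bar x_k\|\|\bar\rho_k\|$. By \eqref{eq:gain},
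\[
\epsilon^{(k)}-\epsilon^{(k)+}\ge\frac{0.87\|\bar\rho_k\|^2-2.24\,\sigma\|\bar y_k-\bar x_k\|\|\bar\rho_k\|}{\|\bar s_k\|^2}.
\]
Given the mask, the numerator is homogeneous of degree two in $\bar s_k$. The length and direction of $\bar s_k$ are independent, and $\E\|\bar s_k\|^2=r$. So the mean of the ratio is $1/r$ times the mean of the numerator. All faces pass on $\cM_0$, and faces that fail do not move. Summing over $k$, and using \eqref{eq:rholow} and Cauchy--Schwarz as in \eqref{eq:cross}, we obtain
\[
\E(\epsilon-\epsilon^+)\ge(0.87\cdot0.959-2.24\cdot0.055)p\epsilon/r\ge0.7p\epsilon/r .
\]

Finally, stop $\kappa^{-t}\epsilon_t$ when it first exceeds $p/1000$. The stopped process is a nonnegative supermartingale, and the maximal inequality gives the last claim.
\end{proof}

\section{Supporting Lemmas of Theorem~\ref{thm:global}}
Assume the hypotheses of Theorem~\ref{thm:global}. Fix a large absolute constant $C_1$ and put
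\[
\eta=\eta_0,\qquad n=\Big\lceil\frac1{\eta p}\Big\rceil,\qquad \delta=\frac1{\sqrt{C_0}\,L},\qquad \nu_*=\frac{C_1\mu rL}{d_1},\qquad \Lambda=C_1rL .
\]
Then $T_0=Ln$, and
\begin{equation}\label{eq:small}
\nu_*L\le C\delta^2p,\qquad \eta\Lambda L\le C\delta^2 .
\end{equation}
Constants $C$ never depend on $C_0$, which is chosen last. By \eqref{eq:pglobal}, each of $1/p$, $1/\eta$, $1/\delta$, $n$, $\Lambda$ is at most $CN$, and $d_1\ge C_0rL^4$. For large $C_0$, every factor $N^C$ below is at most $e^{L/100}$, and every $C\delta L$ is as small as we wish.

\subsection{One step}
Fix $U$ with $\nu(U)\le\nu_*$. Put $W=[U\ V]$ and $\So=S/p-I$. The matrix $W'\So W$ is a sum of independent centered terms, one for each cell, with $B,v\le C\nu_*/p$ in (F1). By \eqref{eq:small}, the event
\[
\cM=\{\|W'\So W\|\le C\delta\}
\]
has probability at least $1-4Ne^{-L}$. On $\cM$ we have $U'SU\succeq0.9pI$, so the step is taken. Moreover $y=Ys$ and $\rho=Rs$, where $Y=\Gamma SV=PV+p\Gamma\So E$ and $R=S(V-Y)$. On $\cM$,
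\begin{equation}\label{eq:M}
\|SW\|^2\le4p,\quad \|p\Gamma-P\|\le C\delta,\quad \|Y-PV\|\le C\delta,\quad \|Y\|\le2,\quad \|R\|\le5\sqrt p .
\end{equation}
In particular, $\|Sz\|\le2\sqrt p\|z\|$ for $z$ in the range of $U$. Call the step \emph{regular}, and write $\cR$ for this event, if $\cM$ holds and
\[
\max_k\|\bar y_k\|^2\le\Lambda,\qquad \max_k\|\bar\rho_k\|^2\le p\Lambda,\qquad \|x\|^2\le d_3\Lambda .
\]

\begin{lemma}\label{lem:regular}
If $\nu(U)\le\nu_*$, then $\Prob(\cR^c)\le e^{-0.9L}$.
\end{lemma}

\begin{proof}
First, $\E\|\Pi_kSU\|_F^2=pr$. This is immediate for tubes. For entries it follows from $\E SPS=p^2P+p(1-p)\operatorname{diag}(P)$, because $\Pi_k'\Pi_k$ has constant diagonal $1/d_3$. The same holds for $V$.

The squared row norms $X_1,\dots,X_{d_1}$ of $\Pi_kSW$ are therefore independent variables with total mean $2pr$. On $\cM$ each is at most $4p$. Since
\[
\E\exp\sum_i\min\{X_i/(4p),1\}\le\exp((e-1)r/2)\le e^r,
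\]
we have $\|\Pi_kSW\|_F^2\le4p(r+L)$ on $\cM$, except with probability $e^{-L}$. Now $R$ is $SW$ times a matrix of norm at most $\sqrt5$, so $\|\Pi_kR\|_F^2\le20p(r+L)$. Also $\|\Pi_kY\|_F^2\le4r$. Apply (F3) given the mask, and take a union bound over $k$.
\end{proof}

Define the vector field $F(P)=\Sigma P+P\Sigma-2P\Sigma P$. Its derivative is
\[
DF(P)Z=Z\Sigma(I-2P)+(I-2P)\Sigma Z .
\]
On $\cG$ we have $\|DF(P)\|\le2$ and $\|DF(P)-DF(\tilde P)\|\le4\|P-\tilde P\|$. On $\cR$, let $\cJ$ be the derivative of $P\mapsto\Delta$ with the data held fixed. It maps the tangent space at $P$ into $\cH$.

\begin{lemma}\label{lem:moments}
If $\nu(U)\le\nu_*$, then $\|\Delta\|,\|\cJ\|\le C\eta\Lambda$ on $\cR$, and
\begin{gather*}
\|\E_\cR\Delta^2\|+\|\E_\cR\cJ'\cJ\|+\|\E_\cR\cJ\cJ'\|\le C\eta^2p\Lambda,\\
\|\E_\cR\Delta-\eta pF(P)\|+\|(\E_\cR\cJ-\eta pDF(P))\cT_P\|\le C\eta p\delta .
\end{gather*}
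\end{lemma}

\begin{proof}
For a quantity with second moment at most $N^C$ on the larger event, replacing $\E_\cR$ by $\E_\cM$, or $\E_\cM$ by $\E$, costs at most $N^Ce^{-0.45L}\le\eta p\delta$. We make such replacements without comment.

\emph{(i) The increment.} Put $z_k=[\bar y_k,\ \bar\rho_k/\sqrt p]$, $a=\|\bar y_k\|^2$ and $b=\|\bar\rho_k\|^2/p$. By \eqref{eq:delta},
\begin{equation}\label{eq:split}
\bar\Delta_k=\eta(\bar\rho_k\bar y_k'+\bar y_k\bar\rho_k')+z_kM_kz_k',\qquad
M_k=\frac{\eta^2p}{1+\eta^2pab}\begin{bmatrix}-b&-\eta\sqrt p\,ab\\-\eta\sqrt p\,ab&a\end{bmatrix}.
\end{equation}
On $\cR$ we have $a,b\le\Lambda\le1/\eta$. So $\|M_k\|\le C\eta^2p\Lambda$, and the partial derivatives of $M_k$ in $a$ and $b$ have norm at most $C\eta^2p$. Thus $\bar\Delta_k=z_kKz_k'$ with $\|K\|\le C\eta\sqrt p$, which gives $\|\bar\Delta_k\|\le C\eta\Lambda$ and $\bar\Delta_k^2\preceq C\eta^2p\Lambda z_kz_k'$. By \eqref{eq:M}, $\E_\cM z_kz_k'\preceq CI$. This bounds $\E_\cR\Delta^2$, and it shows that $\|\E_\cR z_kM_kz_k'\|\le C\eta^2p\Lambda\le C\eta p\delta$.

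For the leading term, $\E_s\rho y'=S(I-P)\Sigma P+SX$, where
\[
X=(V-Y)(Y-PV)'-(Y-PV)(PV)',\qquad \|SX\|\le C\delta\sqrt p\ \text{ on }\cM .
\]
For fixed unit vectors $f,g$ we get $|\E_\cM f'SXg|\le\E_\cM\|Sf\|\|SX\|\le C\delta p$. Hence $\|\E_\cM(\rho y'+y\rho')-pF(P)\|\le C\delta p$. Keeping only the diagonal Fourier blocks does not increase the norm, and it fixes $F(P)$. This proves the claims about $\Delta$.

\emph{(ii) The size of the derivative.} For $Z\in\cH$ put
\[
m(Z)=\|Zy\|+\|SZy\|/\sqrt p+\|Z\rho\|/p .
\]
For fixed $Z$ we have $\E\|SZ\|_F^2=p\|Z\|_F^2$, and $\|ZR\|_F\le\|ZS\|_F\|R\|$ because $R=SR$. With \eqref{eq:M} this gives the first bound below. The second holds because $Z$ acts face by face:
\begin{equation}\label{eq:m}
\E_\cM m(Z)^2\le C\|Z\|_F^2,\qquad m(Z)\le C\sqrt{\Lambda/p}\,\|Z\|_F\ \text{ on }\cR\text{, for all }Z\in\cH .
\end{equation}
Let dots denote derivatives along a tangent vector $\dot P$. Differentiating $Py=y$ and $PS(x-y)=0$ gives
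\begin{equation}\label{eq:ydot}
\dot y=\dot Py+\Gamma(\dot P\rho-S\dot Py),\qquad \dot\rho=-S\dot y .
\end{equation}
The second term of $\dot y$ lies in the range of $U$. Its norm is at most $Cm(\dot P)$, since $\|\Gamma\|\le2/p$ and $\|\Gamma S\|\le\sqrt{2/p}$. Therefore
\[
\sum_k\|\dot z_k\|_F^2=\|\dot y\|^2+\|S\dot y\|^2/p\le Cm(\dot P)^2 .
\]
The derivative of $z_kM_kz_k'$ is $\xi_kz_k'+z_k\xi_k'$, where $\xi_k=\dot z_kM_k+z_k\dot M_k/2$. On $\cR$, $\|\xi_k\|_F\le C\eta^2p\Lambda\|\dot z_k\|_F$. Also $\sum_k\|\bar Z_kz_k\|_F^2\le m(Z)^2$. So \eqref{eq:split} yields
\begin{equation}\label{eq:bilinear}
\langle Z,\cJ\dot P\rangle=2\eta\big(\langle Z\rho,\dot y\rangle-\langle SZy,S\dot y\rangle\big)+O\big(\eta^2p\Lambda\,m(Z)m(\dot P)\big).
\end{equation}
In particular $|\langle Z,\cJ\dot P\rangle|\le C\eta p\,m(Z)m(\dot P)$. Applying the second bound in \eqref{eq:m} to both factors gives $\|\cJ\|\le C\eta\Lambda$. Applying it to one factor gives
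\[
\|\cJ\dot P\|_F\le C\eta\sqrt{p\Lambda}\,m(\dot P),\qquad \|\cJ'Z\|_F\le C\eta\sqrt{p\Lambda}\,m(Z).
\]
The first bound in \eqref{eq:m} now gives both second moments.

\emph{(iii) The mean of the derivative.} Fix $Z$ and $\dot P$ of unit Frobenius norm. The remainder in \eqref{eq:bilinear} has mean $O(\eta^2p\Lambda)=O(\eta p\delta)$. Averaging the bracket over $s$ gives
\begin{equation}\label{eq:bracket}
\langle ZS(V-Y),\dot Y\rangle-\langle SZY,S\dot Y\rangle .
\end{equation}
Since $P\dot PP=0$, we have $\Gamma\dot PY=0$ and $\dot P=\dot PP+P\dot P$. Then \eqref{eq:ydot} becomes
\[
\dot Y-\dot PV=\dot P(Y-PV)+(p\Gamma-P)\dot PV-p\Gamma\So\dot PY+p\Gamma\dot P\So(V-Y).
\]
Independence of the cells gives $\E\|W'\So\dot P\|_F^2\le2\nu_*/p\le C\delta^2$. By \eqref{eq:M}, each of the four terms has mean squared Frobenius norm at most $C\delta^2$ on $\cM$. The last three have columns in the range of $U$, and $\|S\dot P(Y-PV)\|_F\le C\delta\|S\dot P\|_F$. Hence
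\[
\E_\cM\|\dot Y-\dot PV\|_F^2\le C\delta^2,\qquad \E_\cM\|S(\dot Y-\dot PV)\|_F^2\le C\delta^2p .
\]
We also have $\E_\cM\|ZR\|_F^2\le Cp^2$ and $\E_\cM\|SZY\|_F^2\le Cp$. By Cauchy--Schwarz, replacing $\dot Y$ by $\dot PV$ changes the mean of \eqref{eq:bracket} by at most $C\delta p$. Next replace $Y$ by $PV$. This changes \eqref{eq:bracket} by at most $C\delta\|SZ\|_F(\sqrt p+\|S\dot P\|_F)$, whose mean is at most $C\delta p$. What remains is linear in $S$, with mean
\[
p\langle Z(I-2P)V,\dot PV\rangle=\tfrac p2\langle Z,DF(P)\dot P\rangle .
\]
Multiplying by $2\eta$ completes the proof.
\end{proof}

\subsection{Incoherence of the iterates}
\begin{lemma}\label{lem:coh}
With probability at least $1-e^{-0.8L}$, all faces of $G$ have their singular values in $[\sqrt{d_1}/2,2\sqrt{d_1}]$, all steps $t<T_0$ are regular, and $\nu(U_t)\le\nu_*$ for all $t\le T_0$.
\end{lemma}

\begin{proof}
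By (F3), except with probability $CNe^{-L}$, the singular value bounds hold and all rows of all faces of $G$ have squared norm at most $C(r+L)$. Then $\nu(U_0)\le C(r+L)/d_1$.

Consider a regular step. The Gram matrix of $\bar U_k+\eta\bar\rho_k\bar w_k'$ is at least $I$, so orthonormalization does not increase its row norms. Since $\eta\|\bar w_k\|^2\le1$,
\begin{equation}\label{eq:energy}
\|e_i'\bar U_k^+\|^2\le\|e_i'\bar U_k\|^2+\eta\big(|\bar y_{k,i}+\bar\rho_{k,i}|^2-|\bar y_{k,i}|^2\big).
\end{equation}
The vector $y+\rho$ equals $x$ on observed entries and $y$ elsewhere. Let $\chi$ denote the indicator that a cell is observed. For tubes, the bracket in \eqref{eq:energy} is at most $\xi=\chi_i|\bar x_{k,i}|^2$. For entries, Parseval's identity bounds its average over $k$ by $\xi=d_3^{-1}\sum_j\chi_{ij}x_{ij}^2$. So each of the at most $N$ quantities maximized in \eqref{eq:nu} grows by at most $\eta\xi$, where $\xi$ depends only on the current data.

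In both cases $\xi$ is a convex combination of variables $\chi g^2$, with $g$ a centered real Gaussian of variance at most $\nu(V)$, independent of $\chi$. By Jensen's inequality, $\E e^{\xi/(4\nu(V))}\le1+p(\sqrt2-1)\le e^p$. Except with probability $Ne^{-L}$, all the sums $\sum_{t<T_0}\xi_t$ are therefore at most $4\nu(V)(pT_0+L)$. Since $\eta pT_0\le2L$, we get
\[
\nu(U_t)\le\nu(U_0)+12L\nu(V)\le\nu_*
\]
as long as all earlier steps were regular. By Lemma~\ref{lem:regular}, the probability that some step $t<T_0$ with $\nu(U_t)\le\nu_*$ is not regular is at most $T_0e^{-0.9L}$.
\end{proof}

\subsection{Comparison with a power method}
The flow $\varphi_\tau$ of $F$ sends $P$ to the projector onto $e^{\tau\Sigma}\operatorname{range}(P)$, as differentiation shows. It multiplies the tangents of the principal angles to $\operatorname{range}(V)$ by $e^{-\tau}$. Put $\varphi=\varphi_{n\eta p}$ and $\lambda=e^{n\eta p}\in[e,e^2]$. On $\cG$,
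\begin{equation}\label{eq:lip}
\|\varphi(\tilde P)-\varphi(P)\|_F\le\lambda\|\tilde P-P\|_F .
\end{equation}
To see this, let $A=e^{n\eta p\Sigma}\succeq I$. The range of $\varphi(\tilde P)$ has an orthonormal basis $A\tilde UK$ with $\|K\|\le1$, and $(I-\varphi(P))A\tilde UK=(I-\varphi(P))A(I-P)\tilde UK$. Now use $\|\tilde P-P\|_F=\sqrt2\|(I-P)\tilde U\|_F$.

For $0\le j<L$, let $\Phi_j:\cG\to\cG$ be the map given by steps $jn,\dots,(j+1)n-1$ with the realized data. Put $H_j(P)=\Phi_j(P)-\varphi(P)$.

\begin{lemma}\label{lem:window}
There are $\delta_1=C\delta$ and an event $\mathcal E$ of probability at least $1-e^{-L/2}$ on which the conclusions of Lemma~\ref{lem:coh} hold and, for all $j<L$:
\begin{itemize}
\item[(a)] $\|P_{jn+i}-\varphi_{i\eta p}(P_{jn})\|\le\delta_1$ for $0\le i\le n$;
\item[(b)] $\|H_j(\tilde P)-H_j(P_{jn})\|_F\le\delta_1\|\tilde P-P_{jn}\|_F$ for every $\tilde P\in\cG$ with $\|\tilde P-P_{jn}\|_F\le e^{-L/20}$.
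\end{itemize}
\end{lemma}

\begin{proof}
Fix a window and count time $i$ from its start. If $\nu(U_i)\le\nu_*$, put
\[
X_i=\Delta_i\one_{\cR_i}-\eta pF(P_i),\qquad \cN_i=\big(\cJ_i\one_{\cR_i}-\eta pDF(P_i)\big)\cT_{P_i}.
\]
Otherwise set both to zero. Define operators on $\cH$ by $\cD_0=I$ and $\cD_{i+1}=(I+\eta pDF(P_i)+\cN_i)\cD_i$. Consider the partial sums of
\[
X_i\qquad\text{and}\qquad \cN_i\cD_i\one\{\|\cD_i\|\le e^5\}.
\]
By Lemma~\ref{lem:moments}, the conditional means add up to at most $Cn\eta p\delta\le C\delta$ in norm. The centered sums satisfy (F1) with $B,v\le C\eta\Lambda$ and $D\le N^2$. By \eqref{eq:small}, all partial sums have norm at most $C\delta$, except with probability $4N^2e^{-L}$. Let $\mathcal E$ be the intersection of these events over all windows with the event of Lemma~\ref{lem:coh}.

On $\mathcal E$ we have $P_i=P_0+\eta p\sum_{l<i}F(P_l)+O(\delta)$ in operator norm. The exact flow satisfies the same relation with error $O(\eta p)=O(\delta)$. The field $F$ is $6$-Lipschitz on $\cG$ in that norm, and $n\eta p\le2$. Gronwall's inequality gives (a).

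Let $\cD(\tau)$ be the fundamental solution of $\dot Z=DF(\varphi_\tau(P_0))Z$. For $\tau\le2$, it and its inverse have norm at most $e^4$. Up to and including the first $i$ with $\|\cD_i\|>e^5$, we have $\cD_i=I+\eta p\sum_{l<i}DF(P_l)\cD_l+O(\delta)$. By (a) and Gronwall's inequality,
\begin{equation}\label{eq:jac}
\|\cD_i-\cD(i\eta p)\|\le C\delta .
\end{equation}
So there is no such $i$. Thus \eqref{eq:jac} holds throughout the window, and $\|\cD_i\|,\|\cD_i^{-1}\|\le e^5$.

It remains to pass from derivatives to differences. Write $\Gamma=(PSP+I-P)^{-1}-(I-P)$ and $y=\Gamma Sx$. At a regular step, these formulas and \eqref{eq:delta} extend $\Delta$ smoothly to the ball of radius $p/10$ about $P_i$ in $\cH$. Indeed, the inverted matrix is at least $(p/2)I$ there, and the denominators in \eqref{eq:delta} are at least $1$. The first two derivatives of the extension are at most $N^C$, and no projector in the ball skips the slice.

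Run the window from $\tilde P$ with the same data, and let $Z_i=\tilde P_i-P_i$. A difference of projectors satisfies $\|Z_i-\cT_{P_i}Z_i\|_F\le C\|Z_i\|_F^2$. So, while $\|Z_i\|_F\le p/10$,
\[
Z_{i+1}=(I+\eta pDF(P_i)+\cN_i)Z_i+Q_i,\qquad \|Q_i\|_F\le N^C\|Z_i\|_F^2 .
\]
Hence $Z_i=\cD_i(Z_0+\sum_{l<i}\cD_{l+1}^{-1}Q_l)$. If $\|Z_0\|_F\le e^{-L/20}$, induction gives $\|Z_i\|_F\le2e^5\|Z_0\|_F$ and
\[
\|Z_n-\cD_nZ_0\|_F\le N^C\|Z_0\|_F^2\le\delta\|Z_0\|_F .
\]
Since $F$ is quadratic, $\varphi(\tilde P)-\varphi(P_0)=\cD(n\eta p)Z_0+O(\|Z_0\|_F^2)$. With \eqref{eq:jac}, this proves (b).
\end{proof}

\subsection{A small-ball estimate}
A direct change of variables in the next lemma would lose a factor exponential in $r^2$. We avoid this by treating the small singular values in groups of geometrically growing size.

\begin{lemma}\label{lem:ball}
Let $\alpha$ be a standard real or complex Gaussian $r\times r$ matrix, and let $h$ be a Borel map of the same matrix space to itself. Let $0<\vartheta\le1$. Suppose that a Borel set $\mathcal B$ has $\Prob(\alpha\notin\mathcal B)\le\pi_0$, and that
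\[
\|h(\tilde A)-h(A)\|_F\le\tfrac14\|\tilde A-A\|_F\quad\text{whenever }A\in\mathcal B\text{ and }\|\tilde A-A\|_F\le\vartheta .
\]
Then for $b\in(0,1)$ and $K=3\log(2r)$,
\[
\Prob\Big(\sigma_{\min}(\alpha+h(\alpha))\le\Big(\frac{b^2}{2000r^4}\Big)^{K}\Big)\le4K\Big(b+\frac{\pi_0}\vartheta\Big).
\]
\end{lemma}

\begin{proof}
Put $X(\alpha)=\alpha+h(\alpha)$ and $g=b^2/(2000r^4)$. Let $\varsigma_j$ denote the $j$-th smallest singular value, with $\varsigma_{r+1}=\infty$. Fix $j\le r$ and $0<\gamma\le1$, and let $q=\min\{r,\lfloor3j/2\rfloor\}$. We claim that
\begin{equation}\label{eq:gap}
\cA=\{\alpha:\varsigma_j(X(\alpha))\le g\gamma,\ \varsigma_{q+1}(X(\alpha))>\gamma\}
\quad\text{satisfies}\quad \Prob(\cA)\le4b+4\pi_0/\vartheta .
\end{equation}
This implies the lemma. Start at $j_0=1$ and iterate $j\mapsto q+1$, reaching $j_m=r+1$ after $m\le K$ steps. If $\varsigma_1\le g^m$, take the largest $i$ with $\varsigma_{j_i}\le g^{m-i}$. Then $i<m$, and the event in \eqref{eq:gap} occurs with $j=j_i$ and $\gamma=g^{m-i-1}$. A union bound over $i$ finishes the argument.

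\emph{(i) Choosing a direction.} Let $d\le2r^2$ be the real dimension of the matrix space. Partition the space into cubes of side $a=\gamma/(20\sqrt d)$, and put $u=ba/(4d)$. By averaging over shifts of the grid, we can arrange that $X(\alpha)$ is within $2u$ of the boundary of its cube with probability at most $b$. Also $\Prob(\|\alpha\|_F>r/\sqrt b)\le b$. Remove these two events from $\cA$ to obtain $\cA_1$.

In each cube $Q$ that meets $X(\cA_1)$, fix a matrix $X_Q$ with $\varsigma_{q+1}(X_Q)>\gamma$. Let $A_Q,B_Q$ contain the left and right singular vectors for its $q$ smallest singular values. Put $Z_Q=A_QB_Q'/\sqrt q$, so that $\|Z_Q\|_F=1$. We show that if $X,\tilde X\in Q$ both have $\varsigma_j\le g\gamma$, and $t\ge0$, then
\begin{equation}\label{eq:thin}
\|\tilde X-X-tZ_Q\|_F\le t/4\quad\Longrightarrow\quad t<8\sqrt r\,g\gamma .
\end{equation}
Choose $r\times j$ matrices $A,B$ with orthonormal columns such that $\|A'\tilde X\|,\|XB\|\le g\gamma$. The cube has diameter $\gamma/20$, so $\|A'X_Q\|,\|X_QB\|\le\gamma/10$. Hence the $q\times j$ matrices $A_Q'A$ and $B_Q'B$ have all singular values at least $\sqrt{0.99}$. Their ranges meet in dimension at least $2j-q\ge q/3$. By polar decomposition, $\|A'Z_QB\|_F\ge0.99/\sqrt3>0.57$. On the other hand, $\|A'(\tilde X-X)B\|_F\le2\sqrt r\,g\gamma$. So $0.32t\le2\sqrt r\,g\gamma$, which proves \eqref{eq:thin}.

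\emph{(ii) Translating along it.} For $\alpha\in\cA_1$ let $Q(\alpha)$ be the cube containing $X(\alpha)$. For $0\le t\le u$ put $\psi_t(\alpha)=\alpha+tZ_{Q(\alpha)}$. On any Borel subset of $\cA_1$ where $X(\psi_t(\alpha))\in Q(\alpha)$, the map $\psi_t$ is an injective piecewise translation. It lowers the Gaussian density by a factor of at most $\exp(2ur/\sqrt b+u^2)\le2$. The image of such a subset therefore has at least half its probability.

Suppose that $\psi_{i\vartheta}(\alpha)\in\mathcal B$ for all integers $i\ge0$ with $i\vartheta<t$. Chaining the Lipschitz bound gives
\begin{equation}\label{eq:chain}
\|h(\psi_t(\alpha))-h(\alpha)\|_F\le t/4,\qquad\text{and so}\quad X(\psi_t(\alpha))\in Q(\alpha).
\end{equation}
For $i\le u/\vartheta$, consider the $\alpha\in\cA_1$ for which $i$ is the first index with $\psi_{i\vartheta}(\alpha)\notin\mathcal B$. By \eqref{eq:chain} and the previous paragraph, they have probability at most $2\pi_0$. Removing them for all $i$ costs at most $4\pi_0/\vartheta$. It leaves a set $\cA_2$ on which \eqref{eq:chain} holds for all $t\le u$.

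\emph{(iii) Disjoint copies.} Let $t$ range over the multiples of $8\sqrt r\,g\gamma$ in $[0,u]$. By the choice of $g$ there are at least $1/b$ of them. The sets $\psi_t(\cA_2)$ are disjoint. Indeed, suppose $\psi_t(\alpha)=\psi_{\tilde t}(\tilde\alpha)$ with $t>\tilde t$. Then $Q(\alpha)=Q(\tilde\alpha)$ and $\tilde\alpha=\psi_{t-\tilde t}(\alpha)$, so \eqref{eq:chain} contradicts \eqref{eq:thin}. Hence $\Prob(\cA_2)\le2b$, and \eqref{eq:gap} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}
\begin{proof}
Put $J=\lceil L/10\rceil$ and $H_j=H_j(P_{jn})$. Fix a frequency $k$. Complete $\bar V_k$ to an orthonormal basis, real if the face is real. In this basis write $\bar G_k=\left[\begin{smallmatrix}\alpha\\\beta\end{smallmatrix}\right]$, with $\alpha$ of size $r\times r$, and let $H_j^{11},H_j^{12},H_j^{21},H_j^{22}$ be the blocks of face $k$ of $H_j$.

Condition on the data stream, on $\beta$, and on all faces of $G$ other than $k$ and its conjugate. Then $\alpha$ is a standard Gaussian matrix, and the trajectory at every frequency is a Borel function of $\alpha$. Let $\mathcal B$ be the set of $\alpha$ for which the event $\mathcal E$ of Lemma~\ref{lem:window} occurs.

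\emph{(i) An expanding coordinate.} If $\max_{j<J}\|H_j\|\le2\delta_1$, set $\Psi_J=0$ and, going backwards,
\begin{equation}\label{eq:riccati}
A_j=I+H_j^{11}+\Psi_{j+1}H_j^{21},\qquad \lambda A_j\Psi_j=H_j^{12}+\Psi_{j+1}(I+H_j^{22}).
\end{equation}
Since $\lambda\ge e$, induction gives $\|A_j-I\|\le4\delta_1$ and $\|\Psi_j\|\le2\delta_1$. Define $h(\alpha)=\Psi_0\beta$ in this case, and $h(\alpha)=0$ otherwise.

For $\alpha\in\mathcal B$ put $(\alpha_0,\beta_0)=(\alpha,\beta)$ and
\[
\begin{bmatrix}\alpha_{j+1}\\\beta_{j+1}\end{bmatrix}=\begin{bmatrix}I+H_j^{11}&H_j^{12}\\H_j^{21}&I+H_j^{22}\end{bmatrix}\begin{bmatrix}\lambda\alpha_j\\\beta_j\end{bmatrix},
\qquad X_j=\alpha_j+\Psi_j\beta_j .
\]
On the range of $\varphi(P_{jn})$, the invertible matrix $I+H_j$ agrees with $P_{(j+1)n}$. So the columns of $\left[\begin{smallmatrix}\alpha_j\\\beta_j\end{smallmatrix}\right]$ span the range of face $k$ of $U_{jn}$. By \eqref{eq:riccati}, $X_{j+1}=\lambda A_jX_j$, and $\|(\lambda A_j)^{-1}\|\le1/2$. Also
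\[
\beta_{j+1}=\lambda H_j^{21}X_j+(I+H_j^{22}-\lambda H_j^{21}\Psi_j)\beta_j .
\]
If $X_0=\alpha+h(\alpha)$ is invertible, it follows that $\|\beta_{j+1}X_{j+1}^{-1}\|\le0.6\|\beta_jX_j^{-1}\|+C\delta$. Since $X_J=\alpha_J$, the tangent of the largest principal angle in face $k$ at time $Jn$ is
\begin{equation}\label{eq:tan}
\|\beta_J\alpha_J^{-1}\|\le C\delta+\frac{2\sqrt{d_1}\,(0.6)^J}{\sigma_{\min}(\alpha+h(\alpha))}.
\end{equation}

\emph{(ii) The correction $h$ is locally a contraction.} Let $\alpha\in\mathcal B$ and $\|\tilde\alpha-\alpha\|_F\le\vartheta:=e^{-0.4L}$. Tildes refer to the trajectory started from $\tilde\alpha$. At most two faces of $G$ change, so
\[
D:=\|\tilde P_0-P_0\|_F\le4\|\tilde\alpha-\alpha\|_F/\sqrt{d_1}.
\]
We have $(\lambda+\delta_1)^JD\le e^{-L/20}$. So \eqref{eq:lip} and Lemma~\ref{lem:window}(b) give, by induction on $j<J$,
\[
\|\tilde P_{jn}-P_{jn}\|_F\le(\lambda+\delta_1)^jD,\qquad \|\tilde H_j-H_j\|_F\le\delta_1(\lambda+\delta_1)^jD .
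\]
These norms run over all frequencies, so they include the feedback through the other faces. In particular $\|\tilde H_j\|\le2\delta_1$, and $\tilde\Psi_j$ is defined. Subtracting the two copies of \eqref{eq:riccati} gives
\[
\|\tilde\Psi_j-\Psi_j\|_F\le\frac{1+C\delta}\lambda\|\tilde\Psi_{j+1}-\Psi_{j+1}\|_F+C\|\tilde H_j-H_j\|_F .
\]
The powers of $\lambda$ cancel, and $\|\tilde\Psi_0-\Psi_0\|_F\le C\delta J(1+C\delta)^JD$. Since $\|\beta\|\le2\sqrt{d_1}$,
\[
\|h(\tilde\alpha)-h(\alpha)\|_F\le C\delta L\|\tilde\alpha-\alpha\|_F\le\tfrac14\|\tilde\alpha-\alpha\|_F .
\]

\emph{(iii) Every frequency escapes.} Apply Lemma~\ref{lem:ball} with $b=\zeta/(8Kd_3)$. Its bound is affine in $\pi_0=\Prob(\alpha\notin\mathcal B)$, whose average over the conditioning is at most $e^{-L/2}$. Its threshold is at least
\[
\exp(-C\log(2r)\log(N/\zeta))\ge e^{-L/100}.
\]
Now take a union bound over $k$ and use \eqref{eq:tan}. Except with probability
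\begin{equation}\label{eq:fail}
e^{-L/2}+\zeta/2+4Kd_3e^{-L/10},
\end{equation}
the event $\mathcal E$ occurs and $\sigma_{Jn}\le0.01$.

The flow reduces the tangent of the largest angle by a factor of at least $e$ in each window, and never increases it. By Lemma~\ref{lem:window}(a), we then have $\sigma_{jn}\le0.01$ for $J\le j\le L$, and $\sigma_t\le0.02$ for $Jn\le t\le T_0$.

\emph{(iv) Linear convergence.} Let $I_t$ be the indicator that $\sigma_u\le0.02$ and $\nu(U_u)\le\nu_*$ for all $Jn\le u\le t$. By (iii), $\Prob(I_{T_0}=0)$ is at most \eqref{eq:fail}. If $I_t=1$, then $\nu(U_t)\le p/50$, and on $\cM$ we have
\[
\|SE\|^2\le p(\sigma_t^2+C\delta)\le p/1000 .
\]
Since $\Prob(\cM^c)\le N^{-7}$, Lemma~\ref{lem:contract} applies. It gives $\E[\epsilon_{t+1}I_{t+1}]\le(1-0.7\eta_0p)\E[\epsilon_tI_t]$ for $Jn\le t<T_0$. Therefore
\[
\E[\epsilon_{T_0}I_{T_0}]\le Ne^{-0.7(L-J)}\le Ne^{-0.6L}.
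\]
Finally, apply the last assertion of Theorem~\ref{thm:local} from time $T_0$, with step $\eta_1$. The claimed bound fails with probability at most \eqref{eq:fail} plus $1000Ne^{-0.6L}/p$. This is at most $\zeta$ for large $C_0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:greedy}}
\begin{proof}
The range of a face of $V$ contains at most $r$ coordinate vectors. Since $d_1>2r$, some $e_i$ lies in the range of neither $\bar V_1$ nor $\bar V_2$. Let $Z$ be the real block-circulant matrix with $\bar Z_2=(I-\bar\Sigma_2)e_ie_1'$ of size $d_1\times r$, with the matching conjugate face, and with all other faces zero. Then $V'Z=0$. Let $U$ span the range of $V+\tau Z$ for $\tau>0$, so that $0<\epsilon\le\tau^2\|Z\|_F^2$.

Let $a\in\R^N$ be the coordinate vector of one entry of tube $i$. The mask $S=I-aa'$ has positive probability. Put $b=(I-\Sigma)a$. By the choice of $i$, we have $\bar b_1\ne0$ and $a'Z\ne0$. For this mask, $\rho$ is the projection of $x=(V+\tau Z)s-\tau Zs$ onto the orthogonal complement of the span of $U$ and $a$. As $\tau\to0$, we get $y\to x$ and
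\[
\frac\rho\tau\to-\Big(I-\Sigma-\frac{bb'}{\|b\|^2}\Big)Zs,\qquad\text{so}\qquad \frac{\bar\rho_1}\tau\to\frac{a'Zs}{\|b\|^2}\,\bar b_1 .
\]
Face $1$ is exact before the step. Its error afterwards is $\sin^2\theta_1=\|\bar\rho_1\|^2/(\|\bar\rho_1\|^2+\|\bar y_1\|^2)$. Since $\bar Z_1=0$, the variable $a'Zs$ is independent of $\bar s_1\sim\cN(0,I_r)$. By Fatou's lemma,
\[
\liminf_{\tau\to0}\frac{\E\epsilon^+}{\tau^2}\ge\Prob(S=I-aa')\,\frac{\|\bar b_1\|^2\|Z'a\|^2}{\|b\|^4}\;\E\frac1{\|\bar s_1\|^2}.
\]
The last expectation is infinite for $r\le2$.
\end{proof}

\end{document}
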